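\documentclass{article}

\title{The Polynomial-Time Logic of Dependency between Pairwise Independent Attributes Is Decidable\\ If and Only If One-Way Functions Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\code}{\mathcal{C}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\guess}{guess}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao proved the completeness of a budget-constrained version of Armstrong's axioms using infinite supplies of one-time pads. This article studies their logic when costs are positive and any $k$ attributes are independent, for a fixed $k\ge 2$. With infinite domains, their three axioms and one secrecy axiom form a complete and decidable system. With finite domains, even implication between ordinary functional dependencies is undecidable.

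The main result concerns polynomial-time models. In these models independence is computational, and each dependency is either efficiently computable or infeasible to predict. If one-way functions secure against polynomial-size circuits exist, then the four axioms are complete for such models. If they do not exist, then the logic of such models is undecidable.
\end{abstract}

\section{Introduction}

A set of attributes $A$ functionally determines a set $B$ if the values of $B$ can be recovered from those of $A$. Armstrong~\cite{a74} showed that Reflexivity, Augmentation, and Transitivity account for all general properties of this relation. Naumov and Tao~\cite{nt15} put prices on attributes and wrote $A\rhd_p B$ when $A$ determines $B$ after a purchase of further attributes costing at most $p$. They proved that the three axioms remain complete once budgets are attached to them.

Their counterexamples are made of one-time pads. The prototype \cite[Figure~8]{nt15} has four folders. Folders $c$ and $d$ hold infinite sequences of pads $c_1,c_2,\dots$ and $d_1,d_2,\dots$. Folders $a$ and $b$ hold documents $a_0$ and $b_0$, and each also holds an encryption of everything in the other:
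$$a_i=b_{i-1}+c_i,\qquad b_i=a_{i-1}+d_i \pmod 2,\qquad i\ge 1.$$
Folders $b$ and $c$ together reveal all of $a$ except $a_0$. Thus, the model falsifies
\begin{equation}\label{cycle}
(a,c\rhd_0 b)\wedge(b,d\rhd_0 a)\to (b,c\rhd_0 a).
\end{equation}
Naumov and Tao also describe a finite substitute based on public-key encryption \cite[Figure~7]{nt15}. They set it aside because it works only against polynomial-time observers. This leaves two questions. What is the logic of dependency when the supply of pads is finite? What is it when observers run in polynomial time?

If only the dependencies matter, then infinity is unnecessary. One can take a random bit for each closed set of attributes and copy it into every folder outside that set. In such a model, however, the supposed pads have documents in common with the plaintexts. The example above has a stronger property. If its documents and pads are independent fair bits, then {\em any two of its four folders are independent}. This is the secrecy that a one-time pad is meant to provide, and we take it as the defining condition of a model.

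More generally, fix $k\ge 2$ and require any $k$ attributes to be independent. We assume that no attribute is constant and that all costs are positive, so that $\rhd_0$ is ordinary functional dependency. To the three axioms we add Secrecy, which says that fewer than $k$ attributes determine nothing but themselves. We prove the following.

\begin{enumerate}
\item With arbitrary domains, the four axioms are sound and complete, and the logic is decidable (Theorems~\ref{soundness}, \ref{closure completeness}, and~\ref{completeness}).
\item With finite domains, implication between zero-budget dependencies is undecidable, and the logic has no recursively enumerable axiomatization (Theorem~\ref{finite theorem}).
\item For the polynomial-time models of Definition~\ref{poly model}, the four axioms are complete if one-way functions exist. Otherwise, implication between zero-budget dependencies is undecidable (Theorem~\ref{main}).
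\end{enumerate}
One-way functions are understood throughout to be secure against polynomial-size circuits. Thus, finiteness imposes an undecidable collection of extra laws, of which (\ref{cycle}) is an example for $k=2$. A pseudorandom generator removes all of them at once, with no need for public-key encryption.

The difficulty in the completeness proof is that a set of $k$ attributes may have to determine some attributes and not others, while showing no redundancy of its own. We construct a linear code in which each set of $k$ attributes reads a separately chosen message. The difficulty in the undecidability proof is that the usual encodings are unavailable. When $k=2$, we cannot assume that three attributes are independent. Nor can we name a tuple by a new attribute, since that attribute would depend on the members of the tuple. We extract conditional independence from pairwise independence alone, and use it to represent the fundamental group of a simplicial complex. The argument tolerates small errors, which lets it pass to polynomial-time models.

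Several earlier results are related. Kelvey, More, Naumov, and Sapp~\cite{kmns10} axiomatized dependence and independence between single secrets. Hannula, Kontinen, and Link~\cite{hkl14,hkl21} showed that finite and unrestricted implication differ for keys and relational independence atoms, and that finite implication is not finitely axiomatizable. Formula~(\ref{cycle}) is a counting law of the kind found there and in~\cite{ckv90}. The closest undecidability results are those of Li~\cite{l23} and of K\"uhne and Yashfe~\cite{ky22} on conditional independence and entropic matroids, and Yashfe's version for limits of entropy functions~\cite{y25}. We borrow from this line of work the encoding of groups by Dowling geometries~\cite{d73,m99}. Those results can prescribe independence between tuples, which our language cannot. Computational independence was studied by Fay~\cite{f14} and, within separation logic, by Dal Lago, Davoli, and Kapron~\cite{ddk24}. That computational and statistical notions merge in the absence of one-way functions goes back to Impagliazzo and Luby~\cite{il89} and Goldreich~\cite{g90}.

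Sections~\ref{syntax section} and~\ref{axioms section} give the language, the three semantics, and the axioms. Section~\ref{example section} examines formula~(\ref{cycle}), and Section~\ref{soundness section} proves soundness. Section~\ref{closure section} introduces an auxiliary closure semantics, from which Section~\ref{completeness section} derives completeness. Sections~\ref{finite section} and~\ref{poly section} prove the two undecidability theorems. Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{syntax section}

An integer $k\ge2$ is fixed throughout. A comma between sets of attributes denotes their union.

\begin{definition}
Formulas are Boolean combinations of atoms $A\rhd_p B$, where $A$ and $B$ are finite sets of attributes and $p\ge 0$ is rational. An {\em implication} is a formula
$$(A_1\rhd_0 B_1)\wedge\dots\wedge(A_m\rhd_0 B_m)\to (A\rhd_0 B).$$
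\end{definition}

For a family $(x_v)_{v\in V}$ and a set $A\subseteq V$, we write $x_A=(x_v)_{v\in A}$.

\begin{definition}\label{prob model}
A {\em probabilistic model} consists of a finite set $V$ of attributes, a positive cost for each of them, and jointly distributed random variables $(x_v)_{v\in V}$ with values in standard Borel spaces, such that
\begin{enumerate}
\item any $k$ or fewer of the variables are mutually independent,
\item no variable is almost surely constant.
\end{enumerate}
Set $A$ {\em determines} attribute $b$ if $x_b$ is almost surely equal to a Borel function of $x_A$. The model is {\em finite-domain} if every $x_v$ has a finite range.
\end{definition}

The word ``finite'' refers in~\cite{nt15} to costs, and here to domains. We call a finite-domain model {\em linear} if all $x_v$ are linear functions of one uniformly random vector over a finite field of characteristic two.

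A function of $n$ is {\em negligible} if it is $o(n^{-c})$ for every $c$. Two sequences of distributions are {\em indistinguishable} if every family of polynomial-size circuits accepts them with probabilities that differ negligibly.

\begin{definition}\label{poly model}
A {\em polynomial-time model} consists of a finite set $V$ of attributes, a positive cost for each of them, and a probabilistic polynomial-time algorithm that on input $1^n$ outputs strings $(x_v)_{v\in V}$, with lengths fixed by $v$ and $n$. Set $A$ {\em determines} attribute $b$ if some family of polynomial-size circuits computes $x_b$ from $x_A$ with negligible probability of error. We require that
\begin{enumerate}
\item if $|A|\le k$, then the distribution of $x_A$ is indistinguishable from the product of its marginals,
\item the empty set determines no attribute,
\item if $A$ does not determine $b$, then every family of polynomial-size circuits computes $x_b$ from $x_A$ with only negligible probability.
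\end{enumerate}
\end{definition}

The third condition is the usual gap between correctness and security. It excludes, for instance, a dependency that holds only for even $n$.

\begin{definition}\label{sat}
A model satisfies $A\rhd_p B$ if there is a set $C\subseteq V$ of total cost at most $p$ such that $A,C$ determines every attribute in $B$. Boolean connectives have their usual meaning. A formula is {\em valid} in a class of models if it holds in every model of the class whose attributes include those of the formula.
\end{definition}

A {\em one-way function} is a polynomial-time function $f$ such that every family of polynomial-size circuits finds a preimage of $f(r)$, for uniform $r\in\{0,1\}^n$, with only negligible probability.

\section{Axioms}\label{axioms section}

The logical system consists of the propositional tautologies, Modus Ponens, and the following axioms. The first three are those of~\cite{nt15}.
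\begin{enumerate}
\item Reflexivity: $A\rhd_p B$, where $B\subseteq A$,
\item Augmentation: $A\rhd_p B\to A,C\rhd_p B,C$,
\item Transitivity: $A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$,
\item Secrecy: $\neg(A\rhd_0 B)$, where $|A|<k$ and $B\nsubseteq A$.
\end{enumerate}
The notation $\vdash\phi$ means that $\phi$ has a proof in this system.

\section{An Example of an Additional Law}\label{example section}

We first isolate the kind of law that finiteness creates. For variables with finite ranges, $H(A)$ denotes the Shannon entropy of $x_A$, and similarly for conditional entropy and mutual information $I$. Let $\guess(B\mid A)$ be the largest probability with which a function of $x_A$ equals $x_B$. Randomized functions do no better, and Jensen's inequality gives
\begin{equation}\label{guess bound}
\guess(B\mid A)\ge 2^{-H(B\mid A)}.
\end{equation}

\begin{definition}\label{robust}
An implication with premises $A_i\rhd_0B_i$ and conclusion $A\rhd_0B$ is {\em robust} if $\guess(B\mid A)\to1$ along every sequence of finitely supported distributions on its attributes such that
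\begin{enumerate}
\item $\sum_{v\in J}H(v)-H(J)\to0$ for each set $J$ of at most $k$ attributes,
\item $H(B_i\mid A_i)\to0$ for each $i$.
\end{enumerate}
\end{definition}

Taking a constant sequence shows that every robust implication is valid in finite-domain models.

\begin{proposition}\label{cycle robust}
For $k=2$, implication (\ref{cycle}) is robust.
\end{proposition}
\begin{proof}
By independence and the second premise,
$$H(a)+H(d)\le H(a,d)+o(1)\le H(b,d)+o(1)\le H(b)+H(d)+o(1).$$
Hence, $H(a)\le H(b)+o(1)$. By the first premise and independence,
$$H(a\mid b,c)=H(a,c)-H(b,c)+o(1)=H(a)-H(b)+o(1)\le o(1).$$
It remains to apply (\ref{guess bound}).
\end{proof}

\section{Soundness}\label{soundness section}

For a model of either kind, let $\cl(A)$ be the set of attributes determined by $A$.

\begin{lemma}\label{is closure}
The map $\cl$ is a closure operator, and every set of fewer than $k$ attributes is closed.
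\end{lemma}
\begin{proof}
Clearly, $\cl$ is monotone and $A\subseteq\cl(A)$. Composing Borel functions or circuits shows that $\cl(\cl(A))=\cl(A)$.

Suppose that $|A|<k$ and $b\in\cl(A)\setminus A$. In a probabilistic model, $x_b$ is both independent of $x_A$ and a function of it, so it is constant. In a polynomial-time model, the circuit that computes $x_b$ from $x_A$ still has negligible error when its input is sampled from the product of marginals, independently of $x_b$. Fixing the best input shows that the empty set determines $b$. Both conclusions are excluded by the definitions.
\end{proof}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid in probabilistic models and in polynomial-time models.
\end{theorem}
\begin{proof}
We use only Lemma~\ref{is closure}. Reflexivity is witnessed by the empty purchase, Augmentation by the purchase for its premise, and Transitivity by the union of the purchases for its two premises. Since costs are positive, only the empty set can be bought with budget zero. This gives Secrecy.
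\end{proof}

\section{Auxiliary Closure Semantics}\label{closure section}

This section adapts the hypergraph argument of \cite[Section~6]{nt15}.

\begin{definition}
A {\em closure model} consists of a finite set $V$ with $|V|\ge k$, positive costs, and a closure operator $\cl$ on $V$ under which all sets of size less than $k$ are closed. Set $A$ determines $b$ if $b\in\cl(A)$. Satisfaction is given by Definition~\ref{sat}.
\end{definition}

\begin{theorem}\label{closure completeness}
A formula is derivable if and only if it is valid in closure models. Derivability is decidable.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{soundness} applies to closure models. For the converse, we associate a structure $S_E$ with each set $E$ of atoms of a formula $\phi$.

Let $V_0$ be a finite set of at least $k$ attributes that includes those of $\phi$. Give each of them a cost larger than all budgets in $\phi$. For each atom $A\rhd_pB$ in $E$ with $p>0$, introduce $k$ new attributes of cost $p/k$, called its keys. An atom with $p=0$ has no keys. The rule of the atom says that a set containing $A$ and all keys of the atom contains $B$. The closed sets of $S_E$ are those that obey all these rules.

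Suppose that $\nvdash\phi$. Let $X$ be a maximal consistent set containing $\neg\phi$, and let $E$ consist of the atoms of $\phi$ that belong to $X$. A rule with fewer than $k$ attributes in its premise has $p=0$, so it is trivial by Secrecy. Hence, $S_E$ is a closure model. It satisfies each atom in $E$.

Conversely, suppose that an atom $A\rhd_pB$ of $\phi$ holds in $S_E$ with purchase $C$. Then $C$ consists of keys. The closure of $A,C$ is reached by applying, in some order, the rules of distinct atoms $A_i\rhd_{p_i}B_i$ in $E$, where $1\le i\le m$. No rule produces a key, so $\sum_i p_i\le p$. Put $D_i=A\cup B_1\cup\dots\cup B_i$. Since $A_i\subseteq D_{i-1}$, Augmentation gives $D_{i-1}\rhd_{p_i}D_i\in X$. Reflexivity gives $D_m\rhd_{p-\sum_i p_i}B\in X$. By Transitivity, $A\rhd_pB\in X$.

Thus, $S_E$ and $X$ agree on the atoms of $\phi$, and $S_E$ falsifies $\phi$. To decide derivability, check $\phi$ in those of the finitely many structures $S_E$ that are closure models.
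\end{proof}

\section{Completeness theorem for the probabilistic and the polynomial-time semantics}\label{completeness section}

We now turn a closure model into a model with independent attributes. Let $V$ be a finite set with $|V|\ge k$, and let $\J$ be the family of its $k$-element subsets. Let $\F$ be a finite field of characteristic two with at least $2|V|$ elements.

\subsection{The Pad Code}

The code below is a direct sum of Shamir's threshold schemes~\cite{s79}. Every set $J\in\J$ can compute the same functional $\lambda$ of a codeword. The second item of the lemma allows us to change what one set computes without affecting any other.

\begin{lemma}\label{code lemma}
There are an integer $N$, a subspace $\code\subseteq(\F^N)^V$, and a linear functional $\lambda$ on $\code$ with the following properties.
\begin{enumerate}
\item For each $J\in\J$, the projection $u\mapsto u_J$ is a bijection from $\code$ onto $(\F^N)^J$. In particular, there are unique linear functionals $\sigma_{J,v}$ on $\F^N$ such that $\lambda(u)=\sum_{v\in J}\sigma_{J,v}(u_v)$ for all $u\in\code$.
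\item For all $v\in J\in\J$, there is $\delta_{J,v}\in\F^N$ such that $\sigma_{J,v}(\delta_{J,v})=1$ and $\sigma_{J',v}(\delta_{J,v})=0$ for every other $J'\in\J$ containing $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the $N$ coordinates by the injective maps $\alpha:V\to\F\setminus\{0\}$. A codeword is given by one polynomial $Q_\alpha$ of degree less than $k$ for each $\alpha$. Put
$$u_v=\big(Q_\alpha(\alpha(v))\big)_\alpha,\qquad \lambda(u)=\sum_\alpha Q_\alpha(0).$$
Lagrange interpolation proves item~1. It also shows that the coefficient of coordinate $\alpha$ in $\sigma_{J,v}$ is
$$\prod_{w\in J\setminus\{v\}}\frac{\alpha(w)}{\alpha(w)-\alpha(v)}.$$

Fix $v$, and choose pairwise disjoint two-element sets $S_w\subseteq\F\setminus\{0,1\}$ for $w\ne v$. The map $t\mapsto t/(t-1)$ is an involution of $\F\setminus\{0,1\}$. Hence, any choice of $t_w\in S_w$ gives an injective map with $\alpha(v)=1$ and $\alpha(w)=t_w/(t_w-1)$. For this map the coefficient is $\prod_{w\in J\setminus\{v\}}t_w$. Distinct multilinear monomials are linearly independent as functions on a product of two-element sets. Therefore, the functionals $\sigma_{J,v}$ with $J\ni v$ are linearly independent. This proves item~2.
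\end{proof}

Write $\sigma_J(y)=\sum_{v\in J}\sigma_{J,v}(y_v)$. For any $u\in\code$ and any scalars $t_{J,v}$, the lemma gives
\begin{equation}\label{read}
\mbox{if }\; y_v=u_v+\sum_{J\ni v}\delta_{J,v}\,t_{J,v}\mbox{ for all $v$,}\quad\mbox{then }\; \sigma_J(y)=\lambda(u)+\sum_{v\in J}t_{J,v}.
\end{equation}
We also use the code with symbols from a space $M=\F^m$ or $M=\F^{\mathbb{N}}$ in place of $\F$, by applying it to each coordinate of $M$ separately. The uniform distribution on $\F^{\mathbb{N}}$ is the product distribution.

\subsection{Realizing a Closure Model}

Fix a map $\Theta:M\to M$. It will be chosen to lose information while preserving the uniform distribution, exactly or in appearance.

\begin{definition}\label{block}
Let $C\subseteq V$ and $|C|\ge k$. For each $J\in\J$, choose $r(J)\in J$ so that $r(J)\notin C$ whenever $J\nsubseteq C$. Sample independently a uniform $s\in M$ and a uniform codeword $u$ over $M$ with $\lambda(u)=0$. The {\em block of $C$} is the family
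$$y_v=u_v+\sum_{J:\;r(J)=v}\delta_{J,v}\,s_J,
\qquad\mbox{where}\quad
s_J=\begin{cases}\Theta(s), & \mbox{if } J\subseteq C,\\ s, & \mbox{otherwise.}\end{cases}$$
\end{definition}

\begin{lemma}\label{block lemma}
The block of $C$ has the following properties for each $J\in\J$.
\begin{enumerate}
\item $y_C$ is a function of $(u,\Theta(s))$.
\item If $J\subseteq C$, then $y_C$ is a function of $y_J$.
\item If $J\nsubseteq C$, then $s$ and $y_V$ are functions of $y_J$.
\item Given $s$, the tuple $y_J$ is uniform among the tuples with $\sigma_J(y)=s_J$.
\end{enumerate}
All these functions are compositions of linear maps and $\Theta$.
\end{lemma}
\begin{proof}
If $r(J)\in C$, then $J\subseteq C$. This proves item~1. By (\ref{read}), we have $\sigma_J(y)=s_J$.

If $J\subseteq C$, then $y_J$ thus reveals $\Theta(s)$, and hence the differences $y_v-u_v$ for all $v\in C$. Subtracting them gives $u_J$, which determines $u$. This proves item~2. If $J\nsubseteq C$, then $y_J$ reveals $s$, and hence the differences for all $v\in V$. Item~3 follows in the same way.

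Finally, $u_J$ is uniform on the kernel of $\sigma_J$ and independent of $s$. This proves item~4.
\end{proof}

\begin{lemma}\label{realization}
For every closure model, there is a probabilistic model with the same attributes, costs, and closure operator. If one-way functions exist, then there is also such a polynomial-time model.
\end{lemma}
\begin{proof}
Take independent blocks for all closed sets $C$ with $|C|\ge k$. There is at least one, namely the block of $V$. Let $x_v$ be the list of the values $y_v$ in all blocks.

Suppose that $b\in\cl(A)\setminus A$. Then $|A|\ge k$. Consider the block of $C$. If $A\subseteq C$, then $b\in C$ and item~2 of Lemma~\ref{block lemma} applies. Otherwise, $A$ has a $k$-element subset that is not contained in $C$, and item~3 applies. Thus, $x_b$ is computed from $x_A$ by linear maps and $\Theta$.

Suppose next that $|A|\ge k$ and $b\notin\cl(A)$. Consider the block of $C=\cl(A)$. By item~3, the values $y_C$ and $y_b$ together reveal $s$. By item~1, we obtain:
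\begin{quote}
$(*)$ Any procedure that predicts $x_b$ from $x_A$ yields one that predicts $s$, with at least the same probability, from $u$, $\Theta(s)$, and the other blocks.
\end{quote}

For the probabilistic model, let $M=\F^{\mathbb{N}}$ and let $\Theta$ delete the first coordinate. Each $s_J$ is uniform. By item~4, each $x_J$ with $J\in\J$ is uniform. Hence, Definition~\ref{prob model} is satisfied, and sets of size less than $k$ are closed. The first coordinate of $s$ is independent of the data in $(*)$, so $A$ does not determine $b$ in that case.

Now assume that one-way functions exist. By~\cite{hill99}, there is a polynomial-time function $G$ that doubles the length of its input and whose output on a uniform input is indistinguishable from uniform. Identify elements of $\F$ with bit strings. Let $M=\F^{n}\times\F^n$ and $\Theta(s',s'')=G(s')$. The number of blocks does not depend on $n$, so sampling and decoding take polynomial time.

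By item~4, the distribution of $y_J$ can be sampled efficiently from $s_J$, and a uniform $s_J$ would produce a uniform $y_J$. Replacing the blocks one at a time shows that $x_J$ is indistinguishable from uniform. So are its marginals and, by the same argument, their product. This proves condition~1 of Definition~\ref{poly model}. It also shows that circuits predict $x_b$ from $x_A$ with negligible probability when $|A|<k$ and $b\notin A$. In the case $(*)$, the half $s''$ is independent of the data, so the probability of success is at most $2^{-n}$. Thus, conditions 2 and 3 hold, and the closure operator is $\cl$.
\end{proof}

\begin{theorem}\label{completeness}
If $\phi$ is valid in probabilistic models, then $\vdash\phi$. If one-way functions exist and $\phi$ is valid in polynomial-time models, then $\vdash\phi$.
\end{theorem}
\begin{proof}
If $\nvdash\phi$, then a closure model falsifies $\phi$ by Theorem~\ref{closure completeness}. Apply Lemma~\ref{realization} to this model.
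\end{proof}

\section{Undecidability theorem for the finite-domain semantics}\label{finite section}

In this section all budgets are zero, and the letters $p$ and $q$ denote points of a finite geometry.

\subsection{The Implication of a Complex}

A {\em marked complex} is a finite connected simplicial complex $K$ of dimension at most two, with three distinguished vertices $1,2,3$ that are pairwise joined by edges. Its {\em marked loop} is $1,2,3,1$. We call the two-dimensional simplices {\em faces}. The marked loop need not bound a face.

\begin{definition}
The {\em points} of $K$ are its vertices, its edges, and one extra point $\infty$. Its {\em lines} are the sets
\begin{enumerate}
\item $\{i,j,ij\}$, for each edge $ij$,
\item $\{ij,jh,ih\}$, for each face $ijh$,
\item $\{\infty,p\}$, for each point $p\ne\infty$.
\end{enumerate}
\end{definition}

Take two attributes $a_p$ and $b_p$ for each point $p$, one attribute $c_\ell$ for each line $\ell$, and a set $T$ of $k-2$ further attributes. Put
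$$Z_p=T\cup\{a_p,b_p\},\qquad Z_\ell=\{c_\ell\}\cup\bigcup_{p\in\ell}Z_p.$$

\begin{definition}
The implication $\phi_K$ has the premises
$$T,c_\ell,a_p\rhd_0 Z_\ell,\qquad T,c_\ell,b_p\rhd_0 Z_\ell,\qquad Z_p,Z_q\rhd_0 Z_\ell,$$
for each line $\ell$ and all distinct $p,q\in\ell$. Its conclusion is $Z_{12},Z_{23}\rhd_0 Z_{13}$.
\end{definition}

\subsection{Finite Quotients Give Counterexamples}

The pad code converts an arrangement of subspaces into independent attributes, provided that their sizes are allowed to differ. For $J\subseteq V$, write $U_J=\sum_{v\in J}U_v$ and $e_J=\sum_{v\in J}e_v$. For a space $U$ of linear forms, $\omega|U$ denotes the list of their values at $\omega$.

\begin{lemma}\label{padding}
Let $V$, $\J$, and $\F$ be as in Section~\ref{completeness section}, and let $\omega$ be uniform in a finite-dimensional space over $\F$. For each $v\in V$, let $U_v$ be a space of linear forms in $\omega$ and let $e_v$ be a positive integer. Assume that $\dim U_J\ge e_J$ for all $J\in\J$. Then there are a linear model $(x_v)_{v\in V}$ and a variable $\pi$ independent of $\omega$ such that
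\begin{enumerate}
\item each $x_v$ is a function of $(\pi,\omega|U_v)$,
\item if $J\in\J$ and $\dim U_J=e_J$, then $(\pi,\omega|U_J)$ is a function of $x_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $e_V$ indices, of which $e_v$ are owned by $v$. Let $\pi$ consist of independent uniform codewords $u^j\in\code$, one for each index $j$.

For each $J\in\J$, choose linearly independent forms $\xi^j_J\in U_J$, one for each of the $e_J$ indices owned by members of $J$. Write $\xi^j_J=\sum_{v\in J}\xi^j_{J,v}$ with $\xi^j_{J,v}\in U_v$. For the other indices, put $\xi^j_{J,v}=0$. Let $x_v$ consist of the vectors
$$y^j_v=u^j_v+\sum_{J\ni v}\delta_{J,v}\,\xi^j_{J,v}(\omega)$$
for all indices $j$, together with the scalars $\lambda(u^j)$ for the indices owned by $v$. Item~1 is immediate.

Fix $J\in\J$. Given $\omega$, the tuple $(y^j_J)_j$ is uniform. Hence, it is independent of $\omega$. By (\ref{read}), the remaining coordinates of $x_J$ are
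$$\lambda(u^j)=\sigma_J(y^j)-\xi^j_J(\omega).$$
The values $\xi^j_J(\omega)$ are jointly uniform, so $x_J$ is uniform. Thus, we have a linear model, with all costs set to one.

The same equation recovers the values $\xi^j_J(\omega)$ from $x_J$. If $\dim U_J=e_J$, then they determine $\omega|U_J$. This gives each $u^j_J$ by subtraction, and hence $\pi$.
\end{proof}

\begin{lemma}\label{counterexample}
If the marked loop has a nontrivial image in a finite quotient $\Gamma$ of the fundamental group of $K$, then a linear model falsifies $\phi_K$.
\end{lemma}
\begin{proof}
A spanning tree assigns to the oriented edges elements $g_{ij}\in\Gamma$ such that $g_{ji}=g_{ij}^{-1}$, $g_{ij}g_{jh}=g_{ih}$ for each face, and $g_{12}g_{23}\ne g_{13}$. Let $d=|\Gamma|$, and let $\Gamma$ act faithfully on $\F^{2d}$ by two copies of its regular representation.

Let $\omega$ consist of independent uniform vectors $X_i\in\F^{2d}$ for the vertices $i$, a vector $X_\infty\in\F^{2d}$, and vectors $R_t\in\F^{3d}$ for $t\in T$. Put $X_{ij}=X_i-g_{ij}X_j$. For each point $p$, let $W_p$ be the span of the $2d$ coordinate forms of $X_p$. The span does not depend on the orientation of an edge. Put $W_\ell=\sum_{p\in\ell}W_p$.

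Define the support of a point to be $\{i\}$, $\{i,j\}$, or $\{\infty\}$ in the evident way. Every nonzero form in $W_p$ involves exactly the vectors indexed by the support of $p$. Hence, $W_p\cap W_q=0$ for $p\ne q$. The definition of $X_{ij}$, and the identity $X_{ij}+g_{ij}X_{jh}=X_{ih}$ for faces, now show that $\dim W_\ell=4d$ and that $W_\ell=W_p+W_q$ for any distinct $p,q\in\ell$.

The support of a line is the union of the supports of its points. Distinct lines $\ell$ and $\ell'$ have distinct supports, because $K$ is simplicial. So one of them, say $\ell$, has a point $p$ whose support is not contained in that of $\ell'$. Then $W_p\cap W_{\ell'}=0$. Therefore,
\begin{equation}\label{two lines}
\dim(W_\ell+W_{\ell'})\ge 6d.
\end{equation}

For $t\in T$, let $U_t$ be spanned by the coordinates of $R_t$, and put $R=\sum_{t\in T}U_t$. Define
$$U_{a_p}=U_{b_p}=R+W_p,\qquad U_{c_\ell}=R+W_\ell,$$
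$$e_{a_p}=e_{b_p}=d,\qquad e_{c_\ell}=e_t=3d.$$
In any set $J\in\J$, choose two attributes outside $T$. They contribute $2d$, $4d$, or $6d$ to $e_J$, according to whether zero, one, or two of them have the form $c_\ell$. The sum of their $W$-spaces has at least that dimension, by (\ref{two lines}) in the last case. The other $k-2$ attributes contribute at most $3d(k-2)=\dim R$. Thus, $\dim U_J\ge e_J$, and Lemma~\ref{padding} applies.

Equality holds for $Z_p$, and for $T,c_\ell,a_p$ and $T,c_\ell,b_p$ when $p\in\ell$. So the left side of each premise for $\ell$ determines $\pi$ and $\omega|(R+W_\ell)$. Hence, it determines $Z_\ell$, and all premises hold.

The attributes in $Z_{12},Z_{23}$ are functions of $(\pi,\omega|R,X_{12},X_{23})$, and $X_3$ is independent of this tuple. Since
$$X_{13}=X_{12}+g_{12}X_{23}+(g_{12}g_{23}-g_{13})X_3$$
and the last matrix is nonzero, the tuple does not determine $X_{13}$. But $Z_{13}$ does determine $X_{13}$. Therefore, the conclusion fails.
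\end{proof}

\subsection{Contractible Loops Give Robust Implications}

\begin{lemma}\label{contractible}
If the marked loop of $K$ is contractible, then $\phi_K$ is robust.
\end{lemma}
\begin{proof}
Consider a sequence of distributions as in Definition~\ref{robust}. All objects below depend on the position in the sequence. We say that an event holds {\em almost always} if its probability tends to one. We write $Z_p(x)$ for the restriction of a tuple $x$ to $Z_p$.

\begin{claim}\label{ci claim}
If distinct lines $\ell$ and $\ell'$ contain a point $p$, then $I(Z_\ell;Z_{\ell'}\mid Z_p)\to0$.
\end{claim}
\begin{proof}
Put $\tau=\sum_{t\in T}H(t)$. The premises give
\begin{align*}
H(Z_\ell)&\le\tau+H(c_\ell)+H(a_p)+o(1),\\
H(Z_{\ell'})&\le\tau+H(c_{\ell'})+H(b_p)+o(1).
\end{align*}
Independence of the $k$-element sets $T,a_p,b_p$ and $T,c_\ell,c_{\ell'}$ gives
\begin{align*}
H(Z_p)&\ge\tau+H(a_p)+H(b_p)-o(1),\\
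H(Z_\ell,Z_{\ell'})&\ge\tau+H(c_\ell)+H(c_{\ell'})-o(1).
\end{align*}
The mutual information in question equals $H(Z_\ell)+H(Z_{\ell'})-H(Z_p)-H(Z_\ell,Z_{\ell'})$, so it is $o(1)$.
\end{proof}

Let $x$ be the random tuple of all attribute values. For a vertex $i$ and a set $S$ of attributes, let $\mu_i^S$ be the conditional distribution of $Z_i(x)$ given $x_S$, regarded as a function of $x$. Write $\mu_i^S\approx\mu_i^{S'}$ if the expected total variation distance between the two tends to zero. By Pinsker's inequality, Claim~\ref{ci claim} implies that
\begin{equation}\label{posterior}
\mu_i^{Z_{\ell'}}\approx\mu_i^{Z_p}\qquad\mbox{whenever $\ell\ne\ell'$, $p\in\ell\cap\ell'$, and $i\in\ell$.}
\end{equation}
Call $S$ {\em admissible for $i$} if $S=Z_{ij}$ for an edge $ij$, or $S=Z_\ell$ for the line $\ell$ of a face containing $i$.

\begin{claim}\label{posterior claim}
If $S$ is admissible for $i$, then $\mu_i^S\approx\mu_i^{Z_\infty}$.
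\end{claim}
\begin{proof}
Let $\ell'=\{\infty,ij\}$. Apply (\ref{posterior}) first with $\ell=\{\infty,i\}$, and then with $\ell=\{i,j,ij\}$. This gives
$$\mu_i^{Z_\infty}\approx\mu_i^{Z_{\ell'}}\approx\mu_i^{Z_{ij}}.$$
For a face $ijh$, apply (\ref{posterior}) once more, with $\ell=\{i,j,ij\}$ and with the line of the face as $\ell'$.
\end{proof}

Let $\nu_i$ be the distribution of the pair $(x,Y)$, where $Y$ is drawn from $\mu_i^{Z_\infty}$ given $x$. Let $x^S$ be a fresh tuple drawn from the conditional distribution given $x_S$. It has the same distribution as $x$ and agrees with $x$ on $S$. By Claim~\ref{posterior claim},
\begin{equation}\label{resampled}
\mbox{if $S$ is admissible for $i$, then $(x,Z_i(x^S))$ is distributed within $o(1)$ of $\nu_i$.}
\end{equation}

By the premises and (\ref{guess bound}), each oriented edge $ij$ has a function $F_{ij}$ such that $Z_i(x)=F_{ij}(Z_{ij}(x),Z_j(x))$ almost always. Define
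$$f_{ij}(x,Y)=\big(x,F_{ij}(Z_{ij}(x),Y)\big).$$
If $S\supseteq Z_{ij}$, then applying the property of $F_{ij}$ to $x^S$ gives
\begin{equation}\label{transport}
f_{ij}(x,Z_j(x^S))=(x,Z_i(x^S))\quad\mbox{almost always.}
\end{equation}

\begin{claim}\label{path claim}
The maps $f_{12}\circ f_{23}$ and $f_{13}$ agree almost always under $\nu_3$.
\end{claim}
\begin{proof}
Take $S=Z_{ij}$ in (\ref{resampled}) and (\ref{transport}). Then $f_{ij}$ carries $\nu_j$ to within $o(1)$ of $\nu_i$, and $f_{ij}\circ f_{ji}$ is the identity almost always under $\nu_i$. Next, take $S=Z_\ell$ for the line of a face $ijh$. Then $f_{ij}\circ f_{jh}=f_{ih}$ almost always under $\nu_h$.

Assign to each edge path $i_0,\dots,i_m$ the map $f_{i_0i_1}\circ\dots\circ f_{i_{m-1}i_m}$. Homotopy of edge paths is generated by two moves: replacing $i,j,i$ by $i$, and replacing $i,j,h$ by $i,h$ for a face $ijh$. Either move changes the assigned map only on a set of $\nu_{i_m}$-measure $o(1)$. Indeed, the maps applied before the affected ones carry $\nu_{i_m}$ to within $o(1)$ of $\nu_i$ in the first case, and of $\nu_h$ in the second.

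Since the marked loop is contractible, the paths $1,2,3$ and $1,3$ differ by finitely many moves. Their number depends only on $K$.
\end{proof}

The premises also provide a function $D$ such that $Z_{13}(x)=D(Z_1(x),Z_3(x))$ almost always. Apply this to $x^S$ with $S=Z_{13}$. By (\ref{resampled}) and (\ref{transport}), almost always under $\nu_3$,
$$Z_{13}(x)=D\big(F_{13}(Z_{13}(x),Y),\,Y\big).$$
Hence, by Claim~\ref{path claim}, almost always under $\nu_3$,
$$Z_{13}(x)=D\big(F_{12}(Z_{12}(x),F_{23}(Z_{23}(x),Y)),\,Y\big).$$
By Claim~\ref{posterior claim}, this remains true when $Y$ is drawn from $\mu_3^{Z_{23}}$ instead. The right side is then a randomized function of $Z_{12}(x)$ and $Z_{23}(x)$. Therefore, $\guess(Z_{13}\mid Z_{12},Z_{23})\to1$.
\end{proof}

\subsection{The Reduction}

A group is {\em residually finite} if each of its nontrivial elements has a nontrivial image in some finite quotient. We use the following theorem of Kharlampovich, Myasnikov, and Sapir~\cite{kms17}: {\em for every computable function $t$, there is a finitely presented residually finite group whose word problem cannot be solved in time $O(t(n))$.}

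\begin{lemma}\label{inseparable}
No decidable set of implications contains every robust implication and excludes every implication that is falsified by a linear model.
\end{lemma}
\begin{proof}
From a finite presentation of a group and a word $w$, one can compute a marked complex $K$ with this fundamental group whose marked loop represents $w$ up to conjugacy. To do so, triangulate the presentation complex and attach a triangulated cylinder. One end of the cylinder is glued along a loop representing $w$, and the other end is a new cycle with three edges.

Suppose that a decidable set as in the lemma exists. Consider the algorithm that, given a presentation and a word, tests whether $\phi_K$ belongs to the set. It halts on all inputs. By Lemmas~\ref{counterexample} and~\ref{contractible}, it correctly decides whether $w=1$ whenever the group is residually finite.

Let $t(n)$ be $n$ plus its largest running time on presentations and words of size at most $n$. Then $t$ is computable, and every finitely presented residually finite group has word problem solvable in time $O(t(n))$. This contradicts the cited theorem.
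\end{proof}

\begin{theorem}\label{finite theorem}
The set of implications valid in finite-domain models is not recursively enumerable. In particular, it is undecidable.
\end{theorem}
\begin{proof}
The set is undecidable by Lemma~\ref{inseparable}, so it suffices to enumerate its complement. The truth of an implication in a finite-domain model depends only on the support of the distribution. Enumerate all finite supports with no constant attribute. For each of them, the existence of a $k$-wise independent distribution with that support is a statement in the decidable theory of the real field.
\end{proof}

\section{Undecidability theorem for the polynomial-time semantics}\label{poly section}

It remains to apply Lemma~\ref{inseparable} to polynomial-time models. One of its two conditions holds without any assumption.

\begin{lemma}\label{repetition}
Every formula falsified by a linear model is falsified by a polynomial-time model.
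\end{lemma}
\begin{proof}
On input $1^n$, sample $n$ independent copies of the linear model. This can be done exactly with fair coins. Independence and dependencies are preserved. If $A$ does not determine $b$ in one copy, then $\guess(b\mid A)=\theta<1$, and the best probability of predicting all $n$ copies is $\theta^n$.
\end{proof}

For the other condition, we use the theorem of Impagliazzo and Luby~\cite{il89} in its form for circuits. {\em Suppose that one-way functions do not exist. Then, for every polynomial-time function $f$ and every constant $c$, there is a family $R$ of polynomial-size randomized circuits such that, for infinitely many $m$ and uniform $r\in\{0,1\}^m$, the pairs $(r,f(r))$ and $(R(f(r)),f(r))$ are within total variation distance $m^{-c}$.}

\begin{lemma}\label{resampling}
Suppose that one-way functions do not exist. Let $(Y_j,W_j)$ be finitely many pairs of strings samplable in time polynomial in $n$, and let $c>0$. Then there are polynomial-size randomized circuits $R_j$ such that, for infinitely many $n$ and simultaneously for all $j$,
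$$\Pr[R_j(Y_j)=W_j]\ \ge\ \mathbb{E}\sum_w\Pr[W_j=w\mid Y_j]^2-n^{-c}.$$
\end{lemma}
\begin{proof}
Let $L(n)\ge n$ be an increasing polynomial that bounds the total number of coins used by the samplers. On an input of length $m$, let $f$ take the largest $n$ with $L(n)\le m$, run the samplers on disjoint parts of the input, and output $1^m$ and all $Y_j$. Apply the cited theorem to $f$. Infinitely many $m$ give infinitely many $n$, with $n\le m<L(n+1)$.

The circuit $R_j$ samples the other strings $Y_i$ itself, runs $R$, and computes $W_j$ from the coins returned. If $R$ returned a uniform preimage, then the result would be an independent copy of $W_j$ given $Y_j$. Such a copy equals $W_j$ with probability $\mathbb{E}\sum_w\Pr[W_j=w\mid Y_j]^2$. The actual $R$ changes this probability by at most $m^{-c}\le n^{-c}$.
\end{proof}

\begin{lemma}\label{no owf}
If one-way functions do not exist, then every robust implication is valid in polynomial-time models.
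\end{lemma}
\begin{proof}
Suppose that a polynomial-time model satisfies the premises of a robust implication but not its conclusion $A\rhd_0B$. Choose $b\in B$ that $A$ does not determine. Let $n^{c_0}$ bound the total length of the attribute values for large $n$, and put $c=2c_0+2$.

Apply Lemma~\ref{resampling} to the pair $(x_A,x_b)$ and to one further pair $(Y,W)$ for each set $J$ of at most $k$ attributes. In that pair, $W$ is a fair bit. The string $Y$ is distributed as $x_J$ if $W=0$, and as the product of the marginals of $x_J$ if $W=1$. From now on, $n$ ranges over the infinite set given by the lemma. The coins of a circuit can be fixed without lowering its probability of success, so Definition~\ref{poly model} applies to randomized circuits too.

Let $\Delta$ be the total variation distance between the two distributions associated with $J$. Put $\beta=|\Pr[W=0\mid Y]-\Pr[W=1\mid Y]|$. Then $\mathbb{E}\beta=\Delta$, so
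$$\mathbb{E}\sum_w\Pr[W=w\mid Y]^2=\frac{1+\mathbb{E}\beta^2}{2}\ge\frac{1+\Delta^2}{2}.$$
By condition~1 of Definition~\ref{poly model}, circuits guess $W$ with only negligible advantage. Hence, $\Delta\le 2n^{-c/2}$ for large $n$.

Let $h$ be the binary entropy function. Fano's inequality, applied to an optimal coupling of the two distributions, gives
$$\sum_{v\in J}H(v)-H(J)\le\Delta\, n^{c_0}+h(\Delta)\to0.$$
Each premise $A_i\rhd_0B_i$ holds with negligible error, so Fano's inequality also gives $H(B_i\mid A_i)\to0$. By robustness, $\guess(b\mid A)\to1$.

Finally, $\mathbb{E}\sum_w\Pr[x_b=w\mid x_A]^2\ge\guess(b\mid A)^2$. Thus, the circuit for the pair $(x_A,x_b)$ succeeds with probability tending to one along an infinite set of $n$. This contradicts condition~3 of Definition~\ref{poly model}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For each $k\ge2$, the following statements are equivalent.
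\begin{enumerate}
\item One-way functions secure against polynomial-size circuits exist.
\item Reflexivity, Augmentation, Transitivity, and Secrecy are complete for polynomial-time models.
\item Validity of formulas in polynomial-time models is decidable.
\item Validity of implications in polynomial-time models is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement implies the second by Theorem~\ref{completeness}. The second implies the third by Theorems~\ref{soundness} and~\ref{closure completeness}. The fourth is a special case of the third.

Suppose that the first statement fails. By Lemma~\ref{no owf}, the valid implications include all robust ones. By Lemma~\ref{repetition}, they include none that a linear model falsifies. Hence, the fourth statement fails by Lemma~\ref{inseparable}.
\end{proof}

\begin{corollary}
For $k=2$, a polynomial-time model falsifying formula (\ref{cycle}) exists if and only if one-way functions exist.
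\end{corollary}
\begin{proof}
The four folders of the introduction form a probabilistic model that falsifies (\ref{cycle}). By Theorem~\ref{soundness}, the formula is not derivable. If one-way functions exist, apply Theorem~\ref{completeness}. If they do not, apply Proposition~\ref{cycle robust} and Lemma~\ref{no owf}.
\end{proof}

\section{Conclusion}\label{conclusion section}

When costs are positive and attributes are $k$-wise independent, infinite domains are essential for the completeness of the budget-constrained Armstrong axioms with Secrecy. With finite domains, no effective list of further axioms restores completeness. For polynomial-time observers, a one-way function takes the place of the infinite supply of pads, and without one the logic is undecidable.

Two questions are left open. Our polynomial-time models are efficient in the security parameter for each fixed formula, but their size may grow exponentially or faster with the formula. We do not know whether one-way functions suffice for models of size polynomial in both. Also, our undecidability proof uses probabilistic independence. It does not cover the relational notion of~\cite{hkl21}, which asks only that all combinations of values occur.

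\begin{thebibliography}{99}

\bibitem{a74} W. W. Armstrong. Dependency structures of data base relationships. In {\em Information Processing 74}, pages 580--583, 1974.

\bibitem{ckv90} S. S. Cosmadakis, P. C. Kanellakis, and M. Y. Vardi. Polynomial-time implication problems for unary inclusion dependencies. {\em Journal of the ACM}, 37(1):15--46, 1990.

\bibitem{ddk24} U. Dal Lago, D. Davoli, and B. M. Kapron. On separation logic, computational independence, and pseudorandomness. arXiv:2405.11987, 2024.

\bibitem{d73} T. A. Dowling. A class of geometric lattices based on finite groups. {\em Journal of Combinatorial Theory, Series B}, 14:61--86, 1973.

\bibitem{f14} B. Fay. Computational independence. Cryptology ePrint Archive, Paper 2014/1013, 2014.

\bibitem{g90} O. Goldreich. A note on computational indistinguishability. {\em Information Processing Letters}, 34(6):277--281, 1990.

\bibitem{hkl14} M. Hannula, J. Kontinen, and S. Link. On independence atoms and keys. arXiv:1404.4468, 2014.

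\bibitem{hkl21} M. Hannula, J. Kontinen, and S. Link. On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466, 2021.

\bibitem{hill99} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. {\em SIAM Journal on Computing}, 28(4):1364--1396, 1999.

\bibitem{il89} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In {\em Proceedings of the 30th FOCS}, pages 230--235, 1989.

\bibitem{kmns10} R. Kelvey, S. Miner More, P. Naumov, and B. Sapp. Independence and functional dependence relations on secrets. In {\em Proceedings of KR}, 2010.

\bibitem{kms17} O. Kharlampovich, A. Myasnikov, and M. Sapir. Algorithmically complex residually finite groups. {\em Bulletin of Mathematical Sciences}, 7:309--352, 2017.

\bibitem{ky22} L. K\"uhne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

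\bibitem{l23} C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. {\em IEEE Transactions on Information Theory}, 69(6):3493--3510, 2023.

\bibitem{m99} F. Mat\'u\v{s}. Matroid representations by partitions. {\em Discrete Mathematics}, 203:169--194, 1999.

\bibitem{nt15} P. G. Naumov and J. Tao. The budget-constrained functional dependency. arXiv:1507.05964, 2015.

\bibitem{s79} A. Shamir. How to share a secret. {\em Communications of the ACM}, 22(11):612--613, 1979.

\bibitem{y25} G. Yashfe. On the recognition problem for limits of entropy polymatroids. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
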